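# Learning a Nonparametric Directed Acyclic Graph from Its Support: Identifiability and Optimal Sample Size under Dependent Bounded Noise

Claude

*Autonomous unpublished manuscript*

**Abstract:** Kernel methods for learning a nonparametric directed acyclic graph (DAG) assume bounded noise as a technical convenience, and obtain identifiability from a separate condition such as ordered noise variances. This paper shows that boundedness can replace both that condition and the independence of the noise. If the structural functions are continuous and the support of the noise vector is a box, then the support of the observations determines the DAG and all the structural functions. No function and no noise distribution is exceptional, and every pair of nodes may be confounded. For structural functions in a Gaussian reproducing kernel Hilbert space (RKHS) augmented by the affine functions, we give an algorithm that runs in polynomial time for bounded in-degree. It recovers a DAG with $p$ nodes and minimal gradient norm $\beta$ from $\beta^{-\alpha-o(1)}\log p$ observations, where $\alpha=1$ when the conditional noise densities are bounded below. No identifiability margin is assumed. A lower bound shows that this sample size is minimax optimal. For $\alpha<2$, it also shows that the subpolynomial factor is $\exp\{\Theta(\log\beta^{-1}/\log\log\beta^{-1})\}$.

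*Key words and phrases:* Bounded noise, Chebyshev regression, exact DAG recovery, hidden confounding, minimax rate, RKHS.

## 1. Introduction

In an additive noise model (ANM), each node of a DAG equals a function of its parents plus a noise term. Observational data do not determine the DAG of an arbitrary ANM, so every learning method rests on an identifying condition. A finite-sample guarantee usually requires, in addition, that this condition hold with a margin.

The known conditions fall into three groups. The first restricts the shapes of the functions and the noise densities. It includes linear non-Gaussian models (Shimizu et al., 2006) and nonlinear models that avoid a certain differential equation (Peters et al., 2014). The second requires equal or ordered noise variances (Peters and Bühlmann, 2014; Park, 2020; Gao, Ding and Aragam, 2020). The third allows dependent noise at the price of other structure. Li, Shen and Pan (2024) assume Gaussian errors and sublinear functions. Wang and Drton (2023) treat linear models in which no parent and child are confounded, and Mesters et al. (2026) treat generic linear models with mean-independent errors. Optimal sample sizes are known for some linear models with independent noise (Gao, Tai and Aragam, 2022; Oh, Han and Park, 2025).

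Several authors have noticed that bounded supports carry causal information. Peters, Janzing and Schölkopf (2011) compare conditional supports in discrete bivariate ANMs. Bodik and Chavez-Demoulin (2023) use an endpoint of the conditional support to exclude candidate parent sets. Xia et al. (2026) use boundedness and boundary behavior to identify location-scale models with independent errors, under a condition imposed on each parent-child pair. Outside DAG learning, a product support replaces independence in bounded component analysis (Cruces, 2010) and in representation learning (Ahuja et al., 2023). When the response is known, the edge of the support identifies a structural function despite endogeneity (Ben-Moshe and Genesove, 2025). It can also be estimated faster than a conditional mean (Hall and Van Keilegom, 2009; Yi and Neykov, 2024).

Our starting point is the method of Deng, He and Lv (2025). They reconstruct the topological layers of a nonparametric DAG by kernel ridge regression, and select parents by gradient norms. Their identifiability comes from a gap between conditional variances. To apply Mercer's theorem they also assume a compact support, and they remark that the noise must then be bounded. All the noise terms in their simulations are uniform. This suggests a question. *Once the noise is bounded, is the variance condition needed at all, and how weak can a recoverable edge be?*

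This paper answers both parts of the question.

1. If the structural functions are continuous and the support of the noise vector is a box, then the support of the observations determines the DAG and the functions (Theorem 2). The noise terms may otherwise be dependent in any way. For linear functions, this is the uniqueness of the facets of a parallelepiped, which underlies bounded component analysis. The nonlinear case rests on a geometric characterization of childless nodes (Theorem 1).

2. In a Gaussian RKHS, a polynomial-time algorithm recovers the DAG with no assumed margin other than the minimal gradient norm $\beta$ (Theorem 3). The in-degree is bounded, while the depth and out-degree are arbitrary. With uniform noise and fixed $p$, a gradient norm of $n^{-1+o(1)}$ suffices. The guarantee of Deng, He and Lv (2025), which covers more general kernels, requires a gradient norm of order at least $n^{-1/12}$.

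3. No method improves on this sample size beyond the constant in a subpolynomial factor (Theorem 4). When the noise densities are bounded below, the lower bound holds even for independent, identically distributed uniform noise. At this precision, confounding and unknown variances cost nothing.

To our knowledge, neither identification of a general continuous ANM from its support nor an optimal sample size for this problem was available before.

Section 2 establishes identifiability, Section 3 describes the algorithm, and Section 4 gives the upper and lower bounds. Section 5 examines the assumptions through examples, and Section 6 discusses limitations. All proofs are in the Supplementary Material at the end.

## 2. Nonparametric Directed Acyclic Graph with Bounded Noise

Let $\mathcal G$ be a DAG on $\mathcal V=\{1,\ldots,p\}$. Write $\mathrm{pa}_j$ for the parents of node $j$, and $\mathrm{nd}_j$ for its non-descendants other than $j$. The vector $\mathbf x=(x_1,\ldots,x_p)^T$ satisfies

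$$x_j=f_j(\mathbf x_{\mathrm{pa}_j})+\varepsilon_j,\qquad j\in\mathcal V,\tag{2.1}$$

where each $f_j:\mathbb R^{\mathrm{pa}_j}\to\mathbb R$ is continuous, and is a constant if $\mathrm{pa}_j=\emptyset$. A function of some coordinates is also regarded as a function on $\mathbb R^p$. We write $\rho$ for the law of $\mathbf x$, $\|\cdot\|_2$ for the norm of $\mathcal L^2(\rho)$, and $|A|$ for the Lebesgue measure of $A\subset\mathbb R$.

**Assumption 1.** *The support of $(\varepsilon_1,\ldots,\varepsilon_p)$ is $\prod_j[-c_j,c_j]$ for some $0<c_j<\infty$.*

Centering the intervals is a normalization, since constants can be moved into $f_j$. Assumption 1 holds for independent noise terms whose supports are bounded intervals. It still holds if a hidden variable changes their distributions without changing their ranges. It also holds if units enter the sample with any positive probability depending on $\mathbf x$. In particular, $f_j$ need not be a conditional mean, and $\rho$ need not be Markov with respect to $\mathcal G$.

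The map from the noise vector to $\mathbf x$ is a homeomorphism of $\mathbb R^p$. Hence the support of $\rho$ is

$$\mathcal X=\{\mathbf x:|x_j-f_j(\mathbf x)|\le c_j\text{ for all }j\in\mathcal V\},\tag{2.2}$$

and $\mathcal X$ is the closure of its interior.

### 2.1. Layers and chords

Call $\mathcal S\subset\mathcal V$ *ancestral* if it contains the parents of all its members. The projection $\mathcal X_{\mathcal S}$ of $\mathcal X$ is then described by the constraints in (2.2) with $j\in\mathcal S$. A *sink* of $\mathcal S$ is a member with no child in $\mathcal S$. Deleting sinks leaves an ancestral set, and repeatedly deleting all the sinks produces the topological layers of $\mathcal G$ from the bottom up.

A *$j$-chord* of a compact set is a connected component of its intersection with a line parallel to the $j$th axis. A chord may be a single point.

**Assumption 2.** *For every edge $k\to j$, the function $f_j$ is nonconstant on some $k$-chord of $\mathcal X$.*

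Assumption 2 says that each edge has an effect within the support. For continuously differentiable $f_j$, it is equivalent to $\|\partial_kf_j\|_2>0$, because $\mathcal X$ is the closure of its interior. This is the description of parents used by Deng, He and Lv (2025).

### 2.2. Reconstruction via chords

**Theorem 1.** *Suppose that Assumptions 1 and 2 hold, and let $\mathcal S$ be ancestral. A node $j\in\mathcal S$ is a sink of $\mathcal S$ if and only if all the $j$-chords of $\mathcal X_{\mathcal S}$ have the same length. In that case, the chord through $\mathbf x_{\mathcal S}$ has length $2c_j$ and midpoint $f_j(\mathbf x)$.*

Theorem 1 reads each layer from the support. The reason is that an extreme value of a child confines its parent to a short interval, and this interval grows when the child becomes less extreme. Unlike a comparison of variances, the criterion does not depend on the units of the variables.

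**Theorem 2.** *Suppose that two models of the form (2.1) satisfy Assumptions 1 and 2 and have the same support $\mathcal X$. Then they have the same DAG and the same constants $c_j$, and their structural functions agree on $\mathcal X$.*

Consequently, $\rho$ also determines the joint law of the noise. If the functions are real analytic, they are determined on all of $\mathbb R^p$, and so is the distribution under any intervention.

## 3. Nonparametric DAG Learning Algorithm

Estimating the $p$-dimensional set $\mathcal X$ is impractical when $p$ is large. For the function class below, however, two of the constraints in (2.2) already reveal that a node has a child.

For $P\subset\mathcal V$, let $\mathcal F_P$ be the ball of radius $R$ in the RKHS on $\mathbb R^P$ with kernel

$$K(\mathbf u,\mathbf v)=1+\mathbf u^T\mathbf v+\exp(-\|\mathbf u-\mathbf v\|^2/2).$$

This space contains the Gaussian RKHS and the affine functions. For $P=\emptyset$ it consists of the constants.

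### 3.1. Proposed algorithm

Let $\mathbf x_1,\ldots,\mathbf x_{2n}$ be independent draws from $\rho$. Let $\mathcal I(\mathcal S)$ be the set of pairs $a=(k,P)$ with $k\in\mathcal S$, $P\subset\mathcal S\setminus\{k\}$, and at most $d$ elements in $P$. For each $a\in\mathcal I(\mathcal V)$, use the first half of the sample to solve the Chebyshev regression

$$\min_{h\in\mathcal F_P}\ \max_{i\le n}|x_{ik}-h(\mathbf x_i)|\tag{3.1}$$

to within an additive error $\beta^2$. Denote the solution by $\widehat h_a$ and its largest absolute residual by $\widehat c_a$. Put

$$r_a(\mathbf x)=|x_k-\widehat h_a(\mathbf x)|-\widehat c_a.$$

We call $\{r_a\le\beta^2\}$ the *tube* of $a$.

For a node $j$ with coordinate vector $\mathbf e_j$, define

$$L_{j,a,b}(\mathbf x)=\big|\{t\in[-w,w]:\mathbf x+t\mathbf e_j\text{ lies in the tubes of both }a\text{ and }b\}\big|,\tag{3.2}$$

where $w\le\min_jc_j$. We say that $\mathbf x$ is *pinched* if $L_{j,a,b}(\mathbf x)\le7w/8$. Let $\widehat s(j,a,b)$ be the fraction of pinched points in the second half of the sample, and let $\|\cdot\|_n$ be the empirical $\mathcal L^2$ norm on that half.

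A sink can always move a distance $w$ in one direction without leaving the support, so it is rarely pinched. A node with a child is pinched when its own noise blocks one direction and the noise of the child blocks a large part of the other.

**Algorithm 1**

1. Input: the sample and $(d,R,w,\beta)$. Solve (3.1) for all $a\in\mathcal I(\mathcal V)$, and set $\mathcal S=\mathcal V$.
2. Until $\mathcal S=\emptyset$:
   - a. Choose $j\in\mathcal S$ minimizing $\max_{a,b\in\mathcal I(\mathcal S)}\widehat s(j,a,b)$.
   - b. Among the pairs $a=(j,P)\in\mathcal I(\mathcal S)$, choose one minimizing $\widehat c_a$, and set $\widehat f_j=\widehat h_a$.
   - c. Set $\widehat{\mathrm{pa}}_j=\{k\in P:\|\partial_k\widehat f_j\|_n>\beta/2\}$.
   - d. Delete $j$ from $\mathcal S$.
3. Return the DAG $\widehat{\mathcal G}$ with these parent sets, and the functions $\widehat f_j$.

Step 2c is the gradient thresholding of Deng, He and Lv (2025), applied to a Chebyshev fit. Successive deletion of sinks is used by Peters et al. (2014).

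### 3.2. Tuning and computation

The inputs are upper bounds $d$ and $R$ on the in-degrees and RKHS norms, and lower bounds $w$ and $\beta$ on the noise half-widths and gradient norms. Nothing else about the noise distribution is required.

By the representer theorem, (3.1) is a second-order cone program in $n+1$ variables. There are at most $p^{d+1}$ such programs and at most $p^{2d+3}$ scores. The proofs use only two properties of (3.2): a point with $r_a\le\beta^2/2$ counts as inside the tube, and a point with $r_a>2\beta^2$ counts as outside. Since $r_a$ is $(1+2R)$-Lipschitz in each coordinate, for small $\beta$ we may evaluate (3.2) on a grid of mesh $\beta^3$. For fixed $d$, the running time is therefore polynomial in $n$, $p$ and $1/\beta$.

## 4. Statistical Guarantees

Fix an integer $d\ge1$, positive constants $R,B,w,\kappa$, and $\alpha\ge1$.

**Assumption 3.** *Every node $j$ has at most $d$ parents, $f_j\in\mathcal F_{\mathrm{pa}_j}$, and $c_j\ge w$. Moreover, $\mathcal X\subset[-B,B]^p$.*

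**Assumption 4.** *For every $j$, almost surely,*
$$\Pr(\varepsilon_j\in A\mid\mathbf x_{\mathrm{nd}_j})\ge\kappa|A|^\alpha\quad\text{for all Borel sets }A\subset[-c_j,c_j].$$

**Assumption 5.** *For every edge $k\to j$, $\|\partial_kf_j\|_2\ge\beta$.*

Assumption 3 restricts only the structural functions, and not the regression of a node on an incomplete set of its ancestors. Assumption 4 holds with $\alpha=1$ if the conditional densities are bounded below. It holds with general $\alpha$ if they are at least a constant multiple of $(c_j-|u|)^{\alpha-1}$. It also holds if the noise terms are independent given a hidden variable, of any dimension, and satisfy the same bound given that variable. The densities need not be smooth or bounded above, and atoms are allowed.

Let $\mathcal M(p,\beta)$ be the class of models satisfying Assumptions 1 and 3 to 5. For small $\beta$, write

$$\ell(\beta)=\frac{\log(1/\beta)}{\log\log(1/\beta)}.$$

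**Theorem 3.** *There are positive constants $\beta_0$ and $C$, depending only on $(d,R,B,w,\kappa,\alpha)$, with the following property. Let $p\ge2$, $\beta\le\beta_0$, $\delta\in(0,1)$ and*
$$n\ge\beta^{-\alpha}e^{C\ell(\beta)}\log(p/\delta).$$
*For every model in $\mathcal M(p,\beta)$, with probability at least $1-\delta$, Algorithm 1 returns $\widehat{\mathcal G}=\mathcal G$, and $|\widehat f_j-f_j|\le\beta$ on $[-2B,2B]^p$ for all $j$.*

The classes are nested, so a larger $\beta$ can be replaced by $\beta_0$. Theorem 3 assumes no separation between correct and incorrect causal orders. That separation is derived from the gradient norms in Lemma S4.

**Theorem 4.** *Suppose that $R\ge5$, $B\ge6$, $w\le1$ and $\kappa\le4^{-\alpha}$. There are positive constants $\beta_0$ and $c$, depending only on $\alpha$, such that the following holds for $\beta\le\beta_0$ and $p\ge32$. Every estimator based on $n$ observations fails to recover $\mathcal G$ with probability at least $1/2$ under some model in $\mathcal M(p,\beta)$, provided that either*

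*(i) $n\le c\beta^{-\alpha}\log p$; or*

*(ii) $\alpha<2$, $p\ge2\log(1/\beta)$ and $n\le\beta^{-\alpha}e^{c\ell(\beta)}\log p$.*

*When $\alpha=1$, the model can be chosen with independent noise terms that are all uniform on $[-1,1]$.*

Let $n^*(p,\beta)$ be the smallest sample size at which some estimator recovers every DAG in $\mathcal M(p,\beta)$ with probability at least $2/3$. The two theorems give the following conclusion.

**Corollary 1.** *For constants as in Theorem 4, $n^*(p,\beta)=\beta^{-\alpha+o(1)}\log p$ as $\beta\to0$, uniformly in $p\ge32$. If also $\alpha<2$ and $p\ge2\log(1/\beta)$, then*
$$n^*(p,\beta)=\beta^{-\alpha}\exp\{\Theta(\ell(\beta))\}\log p.$$

For $\alpha<2$, edges far weaker than $n^{-1/2}$ can thus be detected and oriented. The factor $\exp\{\Theta(\ell(\beta))\}$ exceeds every power of $\log(1/\beta)$. It is unavoidable because a deep DAG can send a node into a rarely visited region, where a function in the Gaussian RKHS can concentrate its gradient.

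## 5. Examples

The first example is a model that our results cover and regression methods miss. The others concern the hypotheses of Theorem 2.

**Example 1 (a confounded edge).** Let $x_1$ be uniform on $[-2,2]$ and $x_2=x_1/8+\varepsilon_2$. Given $x_1$, let $\varepsilon_2$ have density $(1-3x_1u/8)/2$ for $u\in[-1,1]$. Assumptions 4 and 5 hold with $\alpha=1$ and $\kappa=\beta=1/8$. However, $E(x_2\mid x_1)=0$ and $\mathrm{Var}(x_2)<1/3<\mathrm{Var}(x_1)$. Sorting by variance gives the wrong order, and even with the correct order, the gradient of the conditional mean shows no edge.

**Example 2 (the shape of the noise support).** If the noise support may be any compact set, every compactly supported law is represented by the empty graph. A product of half-lines is also insufficient. The set $\{x_1\ge0,\ x_2\ge(1-x_1)_+\}$ is symmetric in its two coordinates. Every law with this support therefore has a representation in each direction with noise support $[0,\infty)^2$.

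**Example 3 (continuity).** Let $x_1$ be uniform on $[-1,1]$ and $x_2=\mathrm{sign}(x_1)/2+\varepsilon_2$, where $\varepsilon_2$ is independent and uniform on $[-1/2,1/2]$. Then $(x_1,x_2)$ is exchangeable, so the direction is not identifiable.

**Example 4 (causal minimality is not enough).** Take independent uniform noise terms, with $c_1=10$ and $c_2=c_3=c_4=1$. Let

$$x_1=\varepsilon_1,\quad x_2=x_1+\varepsilon_2,\quad x_3=x_1^2+\varepsilon_3,\quad x_4=\chi(x_1)(x_3-10)_++\varepsilon_4,$$

where $\chi(u)=\max\{-1,\min(u,1)\}$. When $x_3>10$, we have $|x_1|>3$ and hence $\chi(x_1)=\chi(x_2)$. Both $\{1,3\}$ and $\{2,3\}$ are then minimal parent sets of node 4, and Assumption 2 fails. Peters (2015) studies this effect of disconnected sections of the support.

## 6. Discussion

A box-shaped noise support identifies a continuous ANM without conditions on variances or independence. In the Gaussian RKHS it also permits exact recovery at the minimax sample size. The layers are reconstructed from the bottom up, a direction that Deng, He and Lv (2025) suggested studying under a reversed variance condition.

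The results have limits. A confounder that shifts the ranges of two noise terms together generally violates Assumption 1. Chebyshev regression is sensitive to outliers beyond the support, the constants are not optimized, and we have not evaluated the algorithm numerically. Theorem 2 covers all continuous functions, whereas Theorem 3 relies on the rapid polynomial approximation of the Gaussian RKHS. The optimal sample size under finite smoothness remains open, as does the subpolynomial factor for $\alpha\ge2$.

## Supplementary Material

### S1. Proofs of Theorems 1 and 2

**Proof of Theorem 1.** If $j$ is a sink of $\mathcal S$, then $x_j$ occurs in only one of the constraints defining $\mathcal X_{\mathcal S}$. Every $j$-chord is therefore of the form $[f_j(\mathbf x)-c_j,f_j(\mathbf x)+c_j]$.

Suppose instead that $j$ has a child in $\mathcal S$. Fix a topological order of $\mathcal S$. Let $k$ be the last child of $j$ in this order, and let $\mathcal U$ be the set of nodes before $k$. The set $\mathcal U$ is ancestral and contains $\mathrm{pa}_k$. By Assumption 2 and projection, there is a $j$-chord $\{(u,\mathbf z):u\in I\}$ of $\mathcal X_{\mathcal U}$ on which $\varphi(u)=f_k(u,\mathbf z)$ is nonconstant. Here $\mathbf z$ denotes the fixed coordinates in $\mathcal U\setminus\{j\}$. Let $u^*$ maximize $\varphi$ on $I$.

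For $0\le s\le2c_k$, set $x_k=\varphi(u^*)+c_k-s$. For the nodes $l\in\mathcal S$ after $k$, set $x_l=f_l(\mathbf x_{\mathrm{pa}_l})$ recursively. None of these nodes is a child of $j$, so their values do not depend on $u$. We have thus defined a line parallel to the $j$th axis.

A point of this line belongs to $\mathcal X_{\mathcal S}$ exactly when $(u,\mathbf z)\in\mathcal X_{\mathcal U}$ and $|x_k-\varphi(u)|\le c_k$. For $u\in I$, the latter condition reduces to $\varphi(u)\ge\varphi(u^*)-s$. The $j$-chord through $u^*$ is therefore the component $I_s$ containing $u^*$ of

$$\{u\in I:\varphi(u)\ge\varphi(u^*)-s\}.$$

Since $\varphi$ is nonconstant, $I_0$ is a proper closed subinterval of $I$, possibly a point. For $s>0$, continuity implies that $I_s$ contains a neighborhood of $I_0$ relative to $I$. Hence $|I_s|>|I_0|$. ∎

**Proof of Theorem 2.** Suppose that a nonempty set $\mathcal S$ is ancestral in both DAGs, as $\mathcal V$ is. Take a sink $j$ of $\mathcal S$ in the first DAG. By Theorem 1, it is also a sink in the second, the two values of $c_j$ agree, and the two functions $f_j$ agree on $\mathcal X$. The set $\mathcal S\setminus\{j\}$ is again ancestral in both DAGs, so by induction the constants and functions agree for every $j$.

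In either model, $k\in\mathrm{pa}_j$ if and only if $f_j$ is nonconstant on some $k$-chord of $\mathcal X$. The parent sets therefore agree. ∎

### S2. Proof of Theorem 3

Constants depend only on $(d,R,B,w,\kappa,\alpha)$, and $\beta_0$ is decreased finitely many times. Let $J=[-2B,2B]$, and let $\|\cdot\|_\infty$ be the supremum norm on $J^p$. Since $w\le B$, all the points considered in (3.2) lie in $J^p$ when $\mathbf x\in\mathcal X$. Define

$$N=\lceil8\ell(\beta)\rceil,\qquad\Lambda=(256B/w)^N,\qquad\pi_0=\{\kappa(w/16)^\alpha\}^{2d},$$

$$\eta=\frac{\beta}{6\Lambda^{2d+2}},\qquad\gamma=\frac{\eta}{3\Lambda^{2d+1}},\qquad\tau=\frac{\pi_0\kappa\gamma^\alpha}{2},\qquad s_*=\pi_0\kappa\eta^\alpha.$$

Assumption 4 implies $\kappa(w/16)^\alpha\le1$. As $\beta\to0$, we have $\Lambda\to\infty$ and $\Lambda=\beta^{-o(1)}$, so that

$$\beta^2=o(\gamma),\qquad\gamma=o(\eta),\qquad\eta=o(\beta),\qquad\tau=\beta^\alpha e^{-O(\ell(\beta))}.\tag{S.1}$$

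We use the inequalities of Markov and Remez (Borwein and Erdélyi, 1995, Section 5.1). For a univariate polynomial $q$ of degree at most $N$ and a measurable set $A\subset J$ with $|A|>0$, they give

$$\sup_J|q'|\le\frac{2N^2}{|J|}\sup_J|q|,\qquad\sup_J|q|\le\Big(\frac{4|J|}{|A|}\Big)^N\sup_A|q|.$$

For small $\beta$, it follows that

$$\sup_J|q'|\le\Lambda\sup_J|q|,\qquad\Big|\Big\{u\in J:|q(u)|<\Lambda^{-1}\sup_J|q|\Big\}\Big|\le\frac w{16}.\tag{S.2}$$

**Lemma S1.** *Let $P$ have at most $d$ elements, and let $\Pi h$ be the Taylor polynomial of $h\in\mathcal F_P$ of total degree $N$ at the origin. For small $\beta$,*
$$\|h-\Pi h\|_\infty\le\beta^3,\qquad\max_k\|\partial_k(h-\Pi h)\|_\infty\le\beta^3.$$
*Moreover, $\mathcal F_P$ can be covered by $e^{\Lambda/2}$ balls of radius $\beta^2/8$ in $\|\cdot\|_\infty$.*

**Proof.** Write $h$ as an affine function with coefficients bounded by $R$, plus a function $h_0$ of norm at most $R$ in the Gaussian RKHS. The Gaussian kernel equals $E\exp\{\mathrm i\mathbf Z^T(\mathbf u-\mathbf v)\}$ for a standard normal vector $\mathbf Z$. For unit vectors $\mathbf v_1,\ldots,\mathbf v_m$, the derivative reproducing property (Zhou, 2008) and Hölder's inequality give

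$$|\partial_{\mathbf v_1}\cdots\partial_{\mathbf v_m}h_0|\le R\Big\{E\prod_{i=1}^m(\mathbf v_i^T\mathbf Z)^2\Big\}^{1/2}\le R(2^mm!)^{1/2}.\tag{S.3}$$

By Taylor's theorem, both errors in the lemma are at most $C_1^NN^{-N/2}$ for a constant $C_1$. This quantity equals $\beta^{4+o(1)}$.

By (S.3) and the multinomial theorem, the coefficients of $\Pi h$ are bounded by $C_2^N$, and there are at most $(N+1)^d$ of them. Round each to a multiple of $\beta^3(N+1)^{-d}(1+2B)^{-N}$. The resulting polynomial is within $2\beta^3\le\beta^2/8$ of $h$. The logarithm of the number of such polynomials is at most $(N+1)^d\{C_3N+3\log(1/\beta)\}$, which is less than $\Lambda/2$ for small $\beta$. ∎

The marginal density of a group of nodes can be arbitrarily small on parts of its support. The next lemma requires no lower bound on that density, which is why the depth of $\mathcal G$ plays no role.

**Lemma S2.** *Let $q$ be a polynomial of degree at most $N$ in $\mathbf x_U$, where $U$ has at most $2d$ elements. For each $l\in U$, let $I_l\subset[-c_l,c_l]$ be an interval of length at least $w/8$. Then*
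$$\Pr\big(|q(\mathbf x)|\ge\Lambda^{-2d}\|q\|_\infty\ \text{ and }\ \varepsilon_l\in I_l\text{ for all }l\in U\big)\ge\pi_0.$$

**Proof.** List $U$ in topological order as $l_1,\ldots,l_m$, and let $\mathbf z$ maximize $|q|$ on $J^m$. Put

$$Q_i=|q(x_{l_1},\ldots,x_{l_i},z_{i+1},\ldots,z_m)|,$$

so that $Q_0=\|q\|_\infty$ and $Q_m=|q(\mathbf x)|$.

Condition on $\mathbf x_{\mathrm{nd}_{l_i}}$. This fixes $f_{l_i}(\mathbf x)$, as well as the values and noise terms of $l_1,\ldots,l_{i-1}$. The polynomial

$$u\mapsto q(x_{l_1},\ldots,x_{l_{i-1}},u,z_{i+1},\ldots,z_m)$$

has supremum norm at least $Q_{i-1}$ on $J$. By (S.2), its absolute value is at least $Q_{i-1}/\Lambda$ outside a subset of $J$ of measure at most $w/16$. The interval $f_{l_i}(\mathbf x)+I_{l_i}$ lies in $J$ and has length at least $w/8$. By Assumption 4, the event $\{Q_i\ge Q_{i-1}/\Lambda,\ \varepsilon_{l_i}\in I_{l_i}\}$ therefore has conditional probability at least $\kappa(w/16)^\alpha$. Multiplying these bounds proves the lemma. ∎

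Let $\mathcal J$ be the event, determined by the first half of the sample, that

$$\rho(r_a>\beta^2/2)\le\tau\quad\text{for all }a\in\mathcal I(\mathcal V).$$

**Lemma S3.** *We have $\Pr(\mathcal J^c)\le p^{d+1}e^{\Lambda-n\tau}$. On $\mathcal J$, if $a=(k,P)$ satisfies $P\subset\mathrm{nd}_k$ and $\widehat c_a\le c_k+\beta^2$, then*
$$\|\widehat h_a-f_k\|_\infty\le\eta,\qquad\max_l\|\partial_l(\widehat h_a-f_k)\|_\infty\le\eta.$$
*The two conditions on $a$ always hold for $a=(k,\mathrm{pa}_k)$.*

**Proof.** The first claim follows from the usual union bound for hypotheses consistent with a sample (Blumer et al., 1987). Fix $a=(k,P)$. Consider the sets $\{|x_k-g(\mathbf x)|\le s\}$, where $g$ is a center from Lemma S1 and $s\in[0,B+1]$ is a multiple of $\beta^2/8$. For small $\beta$ there are at most $e^\Lambda$ such sets. Any one whose complement has probability greater than $\tau$ contains all $n$ observations with probability at most $e^{-n\tau}$.

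Since $0\in\mathcal F_P$, we have $\widehat c_a\le B+\beta^2$. Choose $g$ within $\beta^2/8$ of $\widehat h_a$, and choose $s\in[\widehat c_a+\beta^2/8,\widehat c_a+\beta^2/4]$. The resulting set contains all $n$ observations, and its intersection with $\mathcal X$ lies in $\{r_a\le\beta^2/2\}$. A union bound gives the first claim.

For the second claim, put $q=\Pi f_k-\Pi\widehat h_a$. This polynomial involves at most $2d$ variables, all in $\mathrm{nd}_k$. Suppose that $\|q\|_\infty>2\Lambda^{2d}\gamma$. By Lemmas S1 and S2, the event

$$|f_k(\mathbf x)-\widehat h_a(\mathbf x)|\ge2\gamma-2\beta^3$$

has $\rho$-probability at least $\pi_0$, and it is determined by $\mathbf x_{\mathrm{nd}_k}$. On this event, let $\sigma$ be the sign of $f_k(\mathbf x)-\widehat h_a(\mathbf x)$. With conditional probability at least $\kappa\gamma^\alpha$, we have $\sigma\varepsilon_k\ge c_k-\gamma$, and then

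$$r_a(\mathbf x)\ge\gamma-2\beta^3-\beta^2>\beta^2/2.$$

Thus $\rho(r_a>\beta^2/2)\ge2\tau$, which is impossible on $\mathcal J$.

It follows that $\|q\|_\infty\le2\Lambda^{2d}\gamma$. By Lemma S1 and (S.2), both errors in the statement are at most $2\Lambda^{2d+1}\gamma+2\beta^3\le\eta$. The last claim holds because $f_k$ is feasible in (3.1) and has objective value at most $c_k$. ∎

Given the first half of the sample, define $s(j,a,b)=\rho(L_{j,a,b}\le7w/8)$.

**Lemma S4.** *On $\mathcal J$, the following statements hold for every ancestral set $\mathcal S$ and every $j\in\mathcal S$.*

*(a) If $j$ is a sink of $\mathcal S$, then $s(j,a,b)\le s_*/4$ for all $a,b\in\mathcal I(\mathcal S)$.*

*(b) If $j$ has a child $k\in\mathcal S$, then $s(j,a,b)\ge s_*$ for $a=(j,\mathrm{pa}_j)$ and $b=(k,\mathrm{pa}_k)$.*

**Proof.** (a) The set $W=\{\max(r_a,r_b)>\beta^2/2\}$ depends only on $\mathbf x_{\mathcal S}$ and satisfies $\rho(W)\le2\tau$. Since $\mathcal S$ is ancestral and $j$ is a sink, $\mathcal S\setminus\{j\}\subset\mathrm{nd}_j$. Let $A$ be the set of $u\in[-c_j,c_j]$ for which replacing $x_j$ by $f_j(\mathbf x)+u$ gives a point of $W$. This set is determined by $\mathbf x_{\mathrm{nd}_j}$.

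The values $t\in[-w,w]$ with $|\varepsilon_j+t|\le c_j$ form an interval of length at least $w$. If $\mathbf x$ is pinched, a subset of this interval of measure at least $w/8$ gives points outside one of the two tubes. Hence $|A|\ge w/8$. By Assumption 4,

$$2\tau\ge\Pr(\varepsilon_j\in A)\ge\kappa(w/8)^\alpha\Pr(|A|\ge w/8)\ge\pi_0\,s(j,a,b).$$

Thus $s(j,a,b)\le\kappa\gamma^\alpha$, which is at most $s_*/4$ by (S.1).

(b) Put $q=\Pi f_k$. Assumption 5 and Lemma S1 give $\|\partial_jq\|_\infty\ge\beta/2$. Apply Lemma S2 to $\partial_jq$ with $U=\mathrm{pa}_k$, $I_j=[c_j-w/8,c_j]$, and the full noise intervals for the other parents. The event

$$\mathcal E=\big\{\varepsilon_j\ge c_j-w/8,\ \ |\partial_jq(\mathbf x)|\ge\beta\Lambda^{-2d}/2\big\}$$

has probability at least $\pi_0$, and it is determined by $\mathbf x_{\mathrm{nd}_k}$.

On $\mathcal E$, consider the univariate polynomial

$$\psi(u)=q\{\mathbf x+(u-x_j)\mathbf e_j\}-q(\mathbf x).$$

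The first inequality in (S.2) gives $\sup_J|\psi|\ge\beta\Lambda^{-2d-1}/2$. The second then shows that $|\psi|\ge3\eta$ on $J$, outside a set of measure at most $w/16$. Hence there is a sign $\sigma$, determined by $\mathbf x_{\mathrm{nd}_k}$, such that

$$T=\{t\in[-w,0]:\sigma\psi(x_j+t)\le-3\eta\}$$

has measure at least $15w/32$.

With conditional probability at least $\kappa\eta^\alpha$, we also have $\sigma\varepsilon_k\ge c_k-\eta$. In that case, Lemmas S1 and S3 give, for every $t\in T$,

$$\sigma\{x_k-\widehat h_b(\mathbf x+t\mathbf e_j)\}\ge\sigma\varepsilon_k-\sigma\psi(x_j+t)-2\beta^3-\eta\ge c_k+\eta-2\beta^3.$$

Therefore $r_b(\mathbf x+t\mathbf e_j)\ge\eta-2\beta^3-\beta^2>2\beta^2$ for $t\in T$.

The function $\widehat h_a$ does not involve $x_j$. For $t\in[w/4,w]$, the event $\mathcal E$ and Lemma S3 thus give

$$r_a(\mathbf x+t\mathbf e_j)\ge\varepsilon_j+t-\eta-c_j-\beta^2\ge w/8-\eta-\beta^2>2\beta^2.$$

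The two excluded sets of values of $t$ are disjoint, so

$$L_{j,a,b}(\mathbf x)\le2w-\frac{15w}{32}-\frac{3w}4=\frac{25w}{32}<\frac{7w}8.$$

This happens with probability at least $\pi_0\kappa\eta^\alpha=s_*$. ∎

**Proof of Theorem 3.** Condition on the first half of the sample. By Chernoff's inequalities, outside an event of probability $p^{2d+3}e^{-ns_*/12}$, every triple $(j,a,b)$ satisfies

$$s(j,a,b)\le s_*/4\ \Rightarrow\ \widehat s(j,a,b)<s_*/2,\qquad s(j,a,b)\ge s_*\ \Rightarrow\ \widehat s(j,a,b)>s_*/2.\tag{S.4}$$

Next fix an edge $k\to j$, and put $g=\partial_kf_j$. Since $\|g\|_\infty\ge\beta$, Lemma S1 gives $\|\partial_k\Pi f_j\|_\infty\ge\|g\|_\infty/2$. By Lemma S2, with probability at least $\pi_0$,

$$|g(\mathbf x)|\ge\tfrac12\Lambda^{-2d}\|g\|_\infty-\beta^3\ge\tfrac14\Lambda^{-2d}\|g\|_\infty.$$

The variable $g(\mathbf x)^2/\|g\|_\infty^2$ therefore lies in $[0,1]$ and has mean at least $\pi_0\Lambda^{-4d}/16\ge\tau$. By Chernoff's inequality, outside an event of probability $p^2e^{-n\tau/8}$,

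$$\|\partial_kf_j\|_n\ge\beta/\sqrt2\quad\text{for every edge }k\to j.\tag{S.5}$$

Suppose that $\mathcal J$, (S.4) and (S.5) hold, and that the current set $\mathcal S$ is ancestral. By Lemma S4 and (S.4), Step 2a chooses a sink $j$. The pair $a=(j,P)$ chosen in Step 2b satisfies $P\subset\mathrm{nd}_j$ and $\widehat c_a\le\widehat c_{(j,\mathrm{pa}_j)}\le c_j+\beta^2$. By Lemma S3, $\widehat f_j$ and all its first partial derivatives have uniform error at most $\eta\le\beta/8$.

For a nonparent $k$, this gives $\|\partial_k\widehat f_j\|_n\le\beta/8$. For a parent $k$, it gives $\|\partial_k\widehat f_j\|_n\ge\beta/\sqrt2-\beta/8>\beta/2$, which also forces $k\in P$. Step 2c is therefore correct. The next set $\mathcal S$ is again ancestral, and induction proves both conclusions of the theorem.

Since $s_*\ge\tau$, the total probability of failure is at most

$$p^{d+1}e^{\Lambda-n\tau}+p^{2d+3}e^{-n\tau/12}+p^2e^{-n\tau/8}.$$

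By (S.1) and $\Lambda=e^{O(\ell(\beta))}$, this is at most $\delta$ when $C$ is large enough. ∎

### S3. Proof of Theorem 4

**Step 1: two close noise laws.** Let $q_0(y)=(\alpha/2)(1-|y|)^{\alpha-1}$ on $[-1,1]$, and zero elsewhere. Both $q_0$ and the uniform density give every Borel set $A\subset[-1,1]$ mass at least $(|A|/2)^\alpha$. For $2\alpha|\theta|^\alpha\le1/2$, define

$$\widetilde q_\theta(y)=\max\{q_0(y),\,2^{1-\alpha}q_0(y-\theta)\}\,\mathbf 1\{|y-\theta|\le1\},$$

and let $q_\theta$ be its normalization.

If $|y|\le1-|\theta|$, then $1-|y-\theta|\le2(1-|y|)$, and so $\widetilde q_\theta(y)=q_0(y)$. Both functions vanish for $|y|>1+|\theta|$. On the remaining set, of measure $4|\theta|$, both are at most $(\alpha/2)|\theta|^{\alpha-1}$. Thus $\int|\widetilde q_\theta-q_0|\le2\alpha|\theta|^\alpha$. The normalizing constant differs from one by at most the same amount, so the total variation distance satisfies

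$$\mathrm{TV}(q_\theta,q_0)\le2\alpha|\theta|^\alpha.\tag{S.6}$$

If $y$ has density $q_\theta$, then $y-\theta$ has support $[-1,1]$. Since the normalizing constant is at most 2, $y-\theta$ lies in any $A\subset[-1,1]$ with probability at least $4^{-\alpha}|A|^\alpha$. When $\alpha=1$, it is uniform for every $\theta$.

**Step 2: reduction to a hub graph.** Take a base model on $m\le p/2$ nodes that satisfies the assumptions and has independent uniform noise on $[-1,1]$. Take a univariate function $f$ of RKHS norm at most $R$ such that

$$E\{f'(x_m)^2\}\ge\beta^2,\qquad 2\alpha|f(x_m)|^\alpha\le1/2\ \text{ almost surely}.$$

Put $v=E|f(x_m)|^\alpha$.

For each of the other nodes, toss a fair coin once. According to the coin, the node is either isolated with density $q_0$, or a child of node $m$ with structural function $f$ and conditional density $q_{f(x_m)}$. These nodes are conditionally independent given the base variables. By Step 1, every resulting model belongs to $\mathcal M(p,\beta)$. When $\alpha=1$, all its noise terms are independent and uniform.

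Condition on the $n$ observations of the base variables, and write $\theta_i=f(x_{im})$. The posterior law of the coins is a product. The largest possible probability of guessing all of them is therefore $(1-\omega/2)^{p-m}$, where

$$\omega=\int\min\Big\{\prod_iq_0(y_i),\prod_iq_{\theta_i}(y_i)\Big\}d\mathbf y\ge\prod_i\{1-\mathrm{TV}(q_{\theta_i},q_0)\}\ge\exp\Big(-4\alpha\sum_i|\theta_i|^\alpha\Big).$$

The last step uses (S.6) and $1-t\ge e^{-2t}$ for $0\le t\le1/2$. With probability at least $3/4$, we have $\sum_i|\theta_i|^\alpha\le4nv$. If

$$n\le\frac{\log p}{32\alpha v},\tag{S.7}$$

then $\omega\ge p^{-1/2}$ on this event. The average success probability of any estimator is then at most $1/4+\exp(-\sqrt p/4)$, which is less than $1/2$ for $p\ge32$.

**Step 3: proof of (i).** Take $m=1$, $x_1$ uniform on $[-1,1]$, and $f(u)=\beta u$. Then $v\le\beta^\alpha$, and (S.7) gives (i).

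**Step 4: a hub with a rarely visited region.** Let $\phi(u)=5\exp\{-(u-5)^2/2\}$, which has RKHS norm at most 5. With independent uniform noise on $[-1,1]$, define the chain

$$x_1=5+\varepsilon_1,\qquad x_{i+1}=\phi(x_i)+\varepsilon_{i+1}.$$

All its variables lie in $[-1,6]$. Given the past, $x_i$ is uniform on an interval of length 2 whose center lies in $[0,5]$. Hence $E\{\phi'(x_i)^2\}$ is bounded below by a positive absolute constant, and the chain satisfies the assumptions for small $\beta$.

The interval $[-1,2]$ is absorbing, because $\phi<0.06$ there. From any state, three consecutive noise values below $-0.9$ give successive states of at most $4.1$, $2.44$ and $0$. Therefore

$$b_i:=\Pr\{\phi(x_i)>4.5\}\le(1-20^{-3})^{\lfloor(i-1)/3\rfloor}.$$

Put $M=\lfloor\ell(\beta)\rfloor$ and $\vartheta=(11/12)^{\alpha M}$. Let $m\ge2$ be the smallest index with $b_{m-1}\le\vartheta$. Since $b_1>0$, for small $\beta$ we have $m\ge3$ and $b_{m-2}>\vartheta$. The geometric bound gives $m=O(M)$, so that $m\le\log(1/\beta)\le p/2$. We use the first $m$ nodes as the base model.

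We claim that

$$\Pr(x_m>5.5)\le\vartheta,\qquad\Pr(x_m\ge6-1/M)\ge\frac{\vartheta}{4M^2}.\tag{S.8}$$

The first inequality holds because $x_m>5.5$ requires $\phi(x_{m-1})>4.5$. For the second, suppose that $\phi(x_{m-2})>4.5$. Then $x_{m-1}$ is uniform on an interval containing $[4,5.5]$, so $|x_{m-1}-5|\le1/M$ with conditional probability $1/M$. For $M\ge5$, this implies $\phi(x_{m-1})\ge5-1/(2M)$. Finally, $\varepsilon_m\ge1-1/(2M)$ with probability $1/(4M)$.

**Step 5: proof of (ii).** Take

$$f(u)=\lambda(u/6)^Me^{-u^2/2},\qquad\lambda=2e^{18}M\beta\vartheta^{-1/2}=\beta^{1-o(1)}.$$

The function $u^Me^{-u^2/2}/\sqrt{M!}$ has unit norm in the Gaussian RKHS (Steinwart and Christmann, 2008, Section 4.4). Since $M\log M\le\log(1/\beta)$, the RKHS norm of $f$ is at most $\lambda\beta^{-1/2}$, which tends to zero.

For $M\ge48$ and $u\in[6-1/M,6]$,

$$f'(u)=\lambda(u/6)^Me^{-u^2/2}(M/u-u)\ge\lambda e^{-18}.$$

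The second inequality in (S.8) thus gives $E\{f'(x_m)^2\}\ge\beta^2$.

Moreover, $|f|\le\lambda$ on $[-1,6]$, and $|f|\le\lambda(11/12)^M$ on $[-1,5.5]$. The requirements of Step 2 therefore hold for small $\beta$, and the first inequality in (S.8) gives

$$v\le2\lambda^\alpha\vartheta=2(2e^{18}M)^\alpha\beta^\alpha\vartheta^{1-\alpha/2}.$$

For $\alpha<2$, the right side is at most $\beta^\alpha e^{-c\ell(\beta)}/(32\alpha)$ for some $c>0$ and all small $\beta$. Now (S.7) gives (ii). ∎
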